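\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KS}{\textsc{K-Sil}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{The Critical Temperature of Silhouette-Weighted $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \KS{} algorithm of Semoglou, Likas and Pavlopoulos replaces the cluster means of $k$-means by softmax-weighted means with an adaptive temperature. For clusters of radius $r$ with centers $5r$ apart, it is known to converge locally under a temperature bound that is less than $9/5$ and shrinks as the silhouette improves. We find the exact bound. For centers $(g+2)r$ apart, $g\ge3$, the critical temperature is $g$. If the temperature is asymptotically at most $g$, the iterates converge, subject to a condition on the clipping safeguards. At every temperature above $g$, some planar dataset makes the algorithm cycle forever without triggering any safeguard. At a constant temperature $\tau\le g$, the worst-case convergence factor is exactly $\tau/g$. We also prove linear convergence at the default parameters with no assumption on the trajectory.
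\end{abstract}

\section{Introduction}\label{sec:intro}

Centroid-based clustering owes much of its theory to one fact: each step of $k$-means~\cite{macqueen} lowers a fixed objective. Instance-weighted variants may lose this property when their weights depend on the current centroids. In \KS~\cite{ksil}, the weight of a point depends on its own centroid, on the nearest competing centroid, and on a temperature $\tau$ that reacts to past progress. The centroids therefore interact even after the labels have settled.

The available guarantee is Theorem~1 of Semoglou, Likas and Pavlopoulos~\cite{ksil}. It concerns clusters of radius $r$ whose centers are at least $5r$ apart. It assumes that $\tau\le\bar\tau$ along the run, that the normalized silhouette drift stays above $-1$, and that the headroom $1-S+\varepsilon$ of the macro silhouette $S$ stays above some $\alpha>0$. With learning rate $\eta$, it gives local linear convergence when
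\begin{equation}\label{eq:old}
\bar q=\frac{5\bar\tau}{9}\Big(1+\frac{e^\eta-1}{\alpha}\Big)<1 .
\end{equation}
Good clusterings have little headroom, so this condition is hardest to meet on the easiest data. At the default values $\tau_0=1$ and $\eta=0.2$ it requires $\alpha>0.27$. That is impossible once the centers are $10r$ apart and $\varepsilon\le0.02$. We therefore ask:

\medskip
\noindent\textit{Up to what temperature does separation force \KS{} to converge, and what can happen beyond it?}
\medskip

We show that for separation $(g+2)r$ the threshold is exactly $g$, the gap between the cluster balls in units of $r$. In the setting of~\cite{ksil} it equals $3$. Theorem~2 proves convergence up to and including this value, without a headroom assumption. It keeps a weakened drift condition and a condition on the lower temperature bound. Theorem~3 constructs periodic orbits at every higher temperature. On the way we prove Theorem~1, a linear convergence criterion that does not involve $\alpha$ and covers the default parameters on every separated dataset.

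The proof has two parts. At a fixed temperature, we show that the smallest balls enclosing an invariant set must have radius zero. For the adaptive temperature, we show that $\tau(1-S+\varepsilon)^\eta$ decreases along the run, and that it cannot be constant along a curve of fixed points.

\section{Related work}\label{sec:related}

\head{Silhouette-weighted clustering.}

\noindent The silhouette is due to Rousseeuw~\cite{rousseeuw}, and its centroid-based simplification is studied in~\cite{wangsil}. The algorithm, the separation model and the label stability lemma used here come from~\cite{ksil}. We know of no other convergence analysis of \KS.

\head{Convergence of weighted-mean iterations.}

\noindent With the competing centroids frozen, a \KS{} step is a mean shift step with an exponential weight and point-dependent bandwidths. Yamasaki and Tanaka~\cite{yamasaki} prove convergence of mean shift through the {\L}ojasiewicz inequality, and Pal~\cite{pal} treats large bandwidths. Both use the density estimate as an objective, and we have no such objective when all centroids move together. Wang~\cite{wanglogit} gives spectral thresholds for softmax fixed points with affine logits. The logits of \KS{} are nonsmooth ratios of distances.

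\head{Geometric and algebraic tools.}

\noindent Averaging over the contact points of a smallest enclosing ball is a classical device, familiar from proofs of the theorems of Jung and Kirszbraun. Our hyperbolic-tangent bounds on reweighted means are of the kind used by Birkhoff~\cite{birkhoff}. We rely on Ax's functional transcendence theorem~\cite{ax} and on the piecewise analyticity of functions definable with the exponential~\cite{vdDM}. Marcotte and Bruna~\cite{marcotte} apply Ax's theorem to softmax attention, for an interpolation problem. Our periodic orbits arise by the standard resonance mechanism at a Neimark--Sacker bifurcation~\cite{kuznetsov}; the new part is to realize it with separated data.

\section{Methodology}\label{sec:method}

We recall the algorithm of~\cite{ksil}, which we analyze without modification and without a stopping rule.

\subsection{Data and notation}
The data are $x_1,\dots,x_n\in\R^d$, with repetitions allowed. Centroids $\mu=(\mu_1,\dots,\mu_k)$, $k\ge2$, induce nearest-centroid labels $c(\mu)$ and index sets $C_j$ of sizes $n_j$. For $i\in C_j$ put
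\[
a_i(\mu)=\|x_i-\mu_j\|,\qquad b_i(\mu)=\min_{\ell\ne j}\|x_i-\mu_\ell\|,\qquad \rho_i(\mu)=\frac{a_i(\mu)}{b_i(\mu)} .
\]
The silhouette proxy is $s_i=1-\rho_i$. Let $\bar\rho_j$ be the mean of $\rho_i$ over $C_j$. For a fixed $\varepsilon>0$, the macro silhouette and its \emph{headroom} are
\[
S(\mu)=1-\frac1k\sum_{j=1}^k\bar\rho_j(\mu),\qquad h(\mu)=1-S(\mu)+\varepsilon .
\]

\subsection{Instance weights and centroid update}
The weights $e^{\tau s_i}$ are proportional to $e^{-\tau\rho_i}$, so the centroid map $H=(H_1,\dots,H_k)$ is
\[
H_j(\mu,\tau)=\frac{\sum_{i\in C_j}e^{-\tau\rho_i(\mu)}x_i}{\sum_{i\in C_j}e^{-\tau\rho_i(\mu)}} .
\]

\subsection{Temperature parameter}
Write $S_t=S(\mu_t)$ and $h_t=h(\mu_t)$. The normalized drift is $\tilde r_t=(S_t-S_{t-1})/h_{t-1}=1-h_t/h_{t-1}$, with $\tilde r_0=0$. Step $t\ge0$ performs
\begin{equation}\label{eq:iter}
\tau_{t+1}=\mathrm{clip}_{[\tau_{\min},\tau_{\max}]}\big[\tau_t\,e^{\eta\max\{-1,\tilde r_t\}}\big],\qquad \mu_{t+1}=H(\mu_t,\tau_{t+1}).
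\end{equation}
Here $\tau_{\max}=2m\log m/(m-1)$ for the largest cluster size $m$, and $0<\tau_{\min}\le\tau_0\le\tau_{\max}$. We allow any $\eta\ge0$; the case $\eta=0$ is constant temperature. We say that the \emph{floor binds} at step $t$ if the bracket in Eq.~\ref{eq:iter} is less than $\tau_{\min}$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Local convergence}\label{subsec:local}
We state two assumptions and seven lemmas, followed by the convergence theorems. All proofs are in Appendix~\ref{app:theory}. Fix centers $\mu_\star$ with labels $c_\star=c(\mu_\star)$. As in~\cite{ksil}, every cluster has at least three points, so that none is re-initialized.

\head{Norm.} We write $\|\mu\|_{\infty,2}=\max_j\|\mu_j\|$ and $d_t=\|\mu_t-\mu_{t-1}\|_{\infty,2}$.

\head{A.1 (Separation with gap $g$).} For some $r>0$ and $g\ge3$, we have $\|x_i-\mu_{\star,j}\|\le r$ whenever $c_\star(i)=j$, and $\|\mu_{\star,j}-\mu_{\star,\ell}\|\ge(g+2)r$ whenever $j\ne\ell$.

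\medskip\noindent
The separation assumption of~\cite{ksil} is the case $g=3$. From now on we assume A.1 and rescale so that $r=1$. Runs start in the same neighborhood as in~\cite{ksil}, namely $U=\{\mu:\|\mu-\mu_\star\|_{\infty,2}\le1\}$. Define
\begin{equation}\label{eq:q}
q(\tau)=\frac{\tau}{g}\Big(1+\frac1{2g}+\eta\Big(1+\frac4g\Big)\Big).
\end{equation}

\head{A.2 (Safeguards; used only in Theorem 2).}
(i) $\liminf_t\tilde r_t>1-e$.
(ii) Either $q(19^\eta\tau_{\min})<1$, or the floor binds only finitely often.

\medskip\noindent
Part (i) is weaker than the condition $\tilde r_t>-1$ of~\cite{ksil}. It holds automatically if $g\ge9$, because L.5 below gives $h_{t+1}/h_t\le2+6/g<e$. Part (ii) holds automatically if $\eta\le0.2$ and $\tau_{\min}\le g/3$, because then
\begin{equation}\label{eq:099}
q(19^\eta g/3)\le\frac{19^{1/5}}{3}\cdot\frac{49}{30}<0.99 .
\end{equation}

\head{L.1 (Label stability; after~\cite{ksil}).} For $\mu\in U$ and $\tau\ge0$ we have $c(\mu)=c_\star$, $H(\mu,\tau)\in U$, $a_i(\mu)\le2$ and $b_i(\mu)\ge g$. If also $\mu'\in U$ and $i,i'$ lie in the same cluster, then
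\[
|b_i(\mu)-b_{i'}(\mu)|\le2,\qquad |b_i(\mu)-b_i(\mu')|\le\|\mu-\mu'\|_{\infty,2}\le2 .
\]

\head{L.2 (Enclosing ball of weighted means).} Let $Y\subset\R^d$ be compact, with smallest enclosing ball of center $o$ and radius $R>0$. For $i$ in a finite set $C$, let $I_i$ be an interval of length $2\lambda_i>0$. Suppose that each point of $Y$ equals $\sum_{i\in C}w_ix_i/\sum_{i\in C}w_i$ for some weights with $\log w_i\in I_i$. Let $v\in\R^d$ satisfy $u_i:=1+\langle v,x_i-o\rangle>0$ for all $i\in C$. Then for some $i\in C$,
\[
R^2u_i^2<\lambda_i^2\Big(\|x_i-o\|^2-\frac{R^2}{2}+R^4\|v\|^2\Big).
\]

\head{L.3 (Quadratic majorant).} Let $0<\delta\le1$, $0\le R\le\delta$ and $\omega=\delta+(\delta^2-R^2)/g$. There is $\kappa>0$ with $\kappa\delta(2-\delta)<2$ such that
\[
z\max\Big\{1,\frac{g+a/\omega}{g+1}\Big\}\le1+\frac\kappa2(a^2+m^2-1)
\]
whenever $m\in[1-\delta,1]$ and $a,z\ge0$ satisfy $z^2=a^2-R^2/2+\kappa^2R^4m^2$.

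\head{L.4 (Invariant sets are points).} For $0\le\tau\le g$, the map $H(\cdot,\tau)$ has a unique fixed point $\mu^\tau$ in $U$. Every nonempty compact $\Omega\subset U$ with $\Omega\subset H(\Omega,\tau)$ equals $\{\mu^\tau\}$.

\head{L.5 (One-step bounds).} Write $\osc$ for maximum minus minimum, and for $t\ge1$ let
\[
D_t=\tfrac12\max_j\ \osc_{i\in C_j}\big(\tau_{t+1}\rho_i(\mu_t)-\tau_t\rho_i(\mu_{t-1})\big).
\]
Then $D_1\le(\tau_1+\tau_2)/g$, $d_{t+1}\le\min\{D_t,2\}$, and
\[
\Big|\frac{h_{t+1}}{h_t}-1\Big|\le\Big(1+\frac2g\Big)\tanh D_t+\frac{2d_{t+1}}{g},\qquad
D_{t+1}\le q\big(\max\{\tau_{t+1},\tau_{t+2}\}\big)\,D_t .
\]

\head{L.6 (Temperature dissipation).} Let $V_t=\log\tau_{t+1}+\eta\log h_t$ and $\phi(x)=\min\{1,x-1\}-\log x$. Note that $\phi(1)=0$ and $\phi>0$ elsewhere on $(0,e)$.
(i) If the floor does not bind at step $t\ge1$, then $V_t\le V_{t-1}-\eta\,\phi(h_t/h_{t-1})$.
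(ii) For all $s,t\ge1$ we have $h_s\le\Lambda(\tau_s)h_t$, where $\Lambda(\tau)=\frac53+\frac73e^{2\tau/g}$. In particular, $\Lambda(g)<19$ and $e\Lambda(g/3)<19$.

\head{L.7 (No flat interval).} If $\eta>0$, the function $\tau\mapsto\log\tau+\eta\log h(\mu^\tau)$ is not constant on any nondegenerate subinterval of $(0,g]$.

\head{Theorem 1 (Linear convergence without headroom).}
Assume A.1 and let $\mu_0\in U$.

\noindent\textbf{(i)} (linear rate) If $q(\limsup_t\tau_t)<1$, then $\tau_t$ converges geometrically to some $\tau_\infty$, and $\mu_t$ converges geometrically to $\mu^{\tau_\infty}$. If $\tau_t\le\bar\tau$ for all $t$, then $d_{t+1}\le2\,q(\bar\tau)^t$ for all $t\ge0$.

\noindent\textbf{(ii)} (default parameters) If $\tau_0\le g/3$ and $\eta\le0.2$, then $\tau_t\le19^\eta g/3$ for all $t$. Hence (i) applies, and $d_{t+1}\le2\,(0.99)^t$.

\medskip\noindent
Part (ii) includes $\tau_0=1$ for every $g\ge3$, and $\tau_0=2$ for $g\ge6$. To compare (i) with Eq.~\ref{eq:old}, take $g=3$ and $\varepsilon\le1/3$. Then $\alpha\le2/3+\varepsilon\le1$, so
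\[
q(\bar\tau)=\tfrac7{18}\bar\tau(1+2\eta)<\tfrac59\bar\tau e^\eta\le\bar q .
\]
Every run covered by~\cite{ksil} is thus covered by (i), with a smaller asymptotic factor. Our main result goes on to the critical temperature.

\head{Theorem 2 (Convergence up to the critical temperature).}
Assume A.1, let $\mu_0\in U$, and if $\eta>0$ assume A.2. If $\limsup_t\tau_t\le g$, then:

\noindent\textbf{(i)} (invariance) $\mu_t\in U$ and $c(\mu_t)=c_\star$ for all $t$;

\noindent\textbf{(ii)} (convergence) $\tau_t\to\tau_\infty$, $\mu_t\to\mu^{\tau_\infty}$ and $S_t\to S(\mu^{\tau_\infty})$, where $\mu^{\tau_\infty}$ is the only fixed point of $H(\cdot,\tau_\infty)$ in $U$;

\noindent\textbf{(iii)} (rate) if $\tau_t=\tau$ for all large $t$, then $\limsup_t\|\mu_t-\mu^\tau\|_{\infty,2}^{1/t}\le\tau/g$.

\subsection{Sharpness}\label{subsec:sharp}
Neither the threshold nor the rate in Theorem~2 can be improved.

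\head{Theorem 3 (Cycles above the critical temperature).} Let $g\ge3$.

\noindent\textbf{(i)} (threshold) For every $\tau>g$ there are data in $\R^2$ satisfying A.1, and a point $\mu_0\in U$, with the following property. For all $\eta\ge0$, $\varepsilon>0$ and $\tau_{\min}\in(0,\tau]$, the run with $\tau_0=\tau$ has $\tau_t=\tau$ and $\tilde r_t=0$ for all $t$, and $(\mu_t)$ is periodic and nonconstant. In particular, A.2 holds and the centroids do not converge.

\noindent\textbf{(ii)} (rate) For every $0<\tau\le g$ there are data in $\R$ satisfying A.1, and a run at constant temperature $\tau$, for which $\|\mu_t-\mu^\tau\|_{\infty,2}^{1/t}\to\tau/g$.

\section{Conclusion}
On separated data, the critical temperature of \KS{} equals the gap between the cluster balls divided by their radius. Up to that value the weighted update has a single fixed point, which attracts the whole neighborhood $U$. Above it the centroids can cycle while the labels, the macro silhouette and the temperature all stay constant. Two questions remain for adaptive runs whose temperatures lie between the ranges of Theorems~1 and~2: we do not know whether A.2 can be dropped there, and we prove no rate there. As in~\cite{ksil}, the analysis is local and does not cover overlapping clusters.

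\appendix
\section{Theoretical results}\label{app:theory}

Throughout, $G=g+1\ge4$. We use twice the elementary inequality
\begin{equation}\label{eq:chord}
|Z-y|\le1-yZ\qquad(|Z|,|y|\le1).
\end{equation}

\head{Proof of L.1 (Label stability).}
\begin{proof}
Let $c_\star(i)=j$. Then $\|x_i-\mu_j\|\le2$. For $\ell\ne j$ and any $y\in\R^d$,
\begin{equation}\label{eq:far}
\|x_i-y\|\ge g+1-\|y-\mu_{\star,\ell}\| ,
\end{equation}
so $\|x_i-\mu_\ell\|\ge g>2$. This gives the labels and the bounds on $a_i,b_i$. A weighted mean of points of a ball lies in that ball, so $H(\mu,\tau)\in U$. Finally, $\min_{\ell\ne j}\|x-\mu_\ell\|$ is $1$-Lipschitz in $x$ and in $\mu$.
\end{proof}

\head{Proof of L.2 (Enclosing ball of weighted means).}
\begin{proof}
The center $o$ lies in the convex hull of the points of $Y$ at distance $R$ from it. So there is a finitely supported random unit vector $X$ with $\E X=0$ and $o+RX\in Y$. Let $w_i$ be admissible random weights representing $o+RX$. Put $\zeta_i=\E[w_iX]/\E w_i$ and $T_i=\tanh\lambda_i$.

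We first show that $\|\zeta_i\|\le T_i$. The weight $w_i$ is a deterministic positive multiple of $1+\xi$, where $|\xi|\le T_i$. If $Z$ is the component of $X$ along a fixed unit vector, Eq.~\ref{eq:chord} gives
\[
\E[(1+\xi)(Z-T_i)]\le-T_i+T_i\,\E|Z-T_i|\le0 .
\]
Thus the component of $\zeta_i$ along every unit vector is at most $T_i$.

Now take the inner product of the identity $\sum_iw_i(x_i-o-RX)=0$ with $X-Rv$, and average:
\[
\sum_i\E[w_i]\,\big(\langle\zeta_i,\,x_i-o+R^2v\rangle-Ru_i\big)=0 .
\]
Hence $0<Ru_i\le T_i\|x_i-o+R^2v\|$ for some $i$. Squaring,
\[
R^2u_i^2\coth^2\lambda_i\le\|x_i-o\|^2+2R^2(u_i-1)+R^4\|v\|^2 .
\]
From $\sinh\lambda\le\lambda e^{\lambda^2/6}$ we get $\coth^2\lambda\ge1+\lambda^{-2}e^{-\lambda^2/3}>\lambda^{-2}+\frac23$. Since $2(u-1)-\frac23u^2\le-\frac12$ for all real $u$, the claim follows.
\end{proof}

\head{Proof of L.3 (Quadratic majorant).}
\begin{proof}
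Set
\[
K=\min\Big\{1,\frac{3}{2(2-\delta)}\Big\},\qquad\kappa=\frac K\delta,\qquad\theta=\frac{R^2}{\delta^2},\qquad\nu=1-\frac{\delta(1-\theta)}{G}.
\]
Then $3/4<K\le1$, $0\le\theta\le1$, $0<\nu\le1$ and $\kappa\delta(2-\delta)\le3/2$. Also $\delta/\omega=g/(g+\delta(1-\theta))\le\nu$.

\smallskip\noindent\emph{Reduction to two inequalities.}
Let $\psi=a^2-z^2=R^2/2-\kappa^2R^4m^2$, so that $az\le z^2+\psi/2$. It suffices to prove
\begin{align*}
2z&\le\kappa z^2+\big[2-\kappa(1-m^2)+\kappa\psi\big],\\
\frac{2g}{G}z&\le\Big(\kappa-\frac{2\nu}{\delta G}\Big)z^2+\Big[2-\kappa(1-m^2)+\Big(\kappa-\frac{\nu}{\delta G}\Big)\psi\Big].
\end{align*}
Both coefficients of $z^2$ are positive. By the AM--GM inequality, it is enough that the product of coefficient and bracket be at least $1$ in the first line and at least $g^2/G^2$ in the second. Both brackets are nondecreasing in $m$, because $\kappa R^2\le1$. So we may take $m=1-\delta$. Put
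\[
J=\frac{2-K(1+m)}{\delta},\quad E=\frac12-K^2m^2,\quad\Pi=\Big(K-\frac{2\nu}G\Big)\Big(K-\frac\nu G\Big),\quad\chi=KJ-1-\frac{J-1}{2}.
\]
Since $\psi\ge\delta^2\theta E$, the two products are at least $KJ+\theta K^2E$ and $(K-2\nu/G)J+\theta\Pi E$. The definition of $K$ gives $J=\max\{1,1/(2\delta)\}$. Hence $KJ\ge1+\chi$, and
\[
\Big(K-\frac{2\nu}G\Big)J=\Big(K-\frac2G\Big)J+\frac{2\delta J(1-\theta)}{G^2}\ge1-\frac2G+\chi+\frac{1-\theta}{G^2}\ge\frac{g^2}{G^2}+\chi-\frac\theta{16}.
\]
It remains to check that
\begin{equation}\label{eq:two}
\chi+\theta K^2E\ge0\qquad\text{and}\qquad\chi+\theta\big(\Pi E-\tfrac1{16}\big)\ge0 .
\end{equation}

\smallskip\noindent\emph{The case $m\le1/2$.} Here $K=J=1$, $\chi=0$, $E\ge1/4$ and $\Pi\ge3/8$. So Eq.~\ref{eq:two} holds.

\smallskip\noindent\emph{The case $m>1/2$.} Write $K=1-y$ with $0<y<1/4$. Then $Km=1/2+y$ and $J=(1-y)/(1-4y)$. Therefore
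\[
\chi=\frac{y/2+y^2}{1-4y}\ge\frac y2+3y^2,\qquad E=\frac14-y-y^2\ge-\frac1{16},\qquad\Big(\frac12-y\Big)\Big(\frac34-y\Big)\le\Pi\le1 .
\]
If $E<0$, then $y>1/5$, so $\chi>1/5$ and Eq.~\ref{eq:two} holds. If $E\ge0$, the first inequality is clear, and
\[
\Pi E\ge\frac3{32}-\frac{11}{16}y+\frac98y^2+y^3\Big(\frac14-y\Big)\ge\frac3{32}-\frac{11}{16}y .
\]
Thus $\chi+\Pi E\ge\frac3{32}-\frac3{16}y+3y^2\ge\frac3{32}-\frac3{1024}>\frac1{16}$. The second inequality therefore holds at $\theta=1$. It also holds at $\theta=0$, and it is affine in $\theta$.
\end{proof}

\head{Proof of L.4 (Invariant sets are points).}
\begin{proof}
A fixed point $\mu^\tau$ exists by L.1 and Brouwer's theorem. Adding it to $\Omega$ preserves the hypotheses, so it suffices to show that every admissible $\Omega$ is a single point.

Let $Y_j=\{\mu_j:\mu\in\Omega\}$ have smallest enclosing ball of center $o_j$ and radius $R_j\le1$. Put
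\[
m_j=\|o_j-\mu_{\star,j}\|\le1,\qquad\delta_j=\max\{1-m_j,R_j\},\qquad\omega_j=\delta_j+\frac{\delta_j^2-R_j^2}{g}.
\]
Suppose that some radius is positive. Among the clusters with positive radius, choose $j$ maximizing $N=R_j/\omega_j$. Then $R_\ell\le N\omega_\ell$ for every $\ell$.

\smallskip\noindent\emph{Range of the weights.}
Fix $i\in C_j$ and let $A_i=\|x_i-o_j\|$. Let $b$ be the minimum of $b_i$ on $\Omega$, attained with competing centroid $\ell$. Write $b_\pm=g+\delta_\ell\pm R_\ell$. We have $b\ge g$, and Eq.~\ref{eq:far} gives $b\ge g+1-m_\ell-R_\ell$. Hence $b\ge b_-$. On all of $\Omega$ we have $b\le b_i\le b+2R_\ell$, and so
\[
\frac{A_i-R_j}{b+2R_\ell}\le\rho_i\le\frac{A_i+R_j}{b}.
\]
(If $A_i<R_j$, the lower bound is trivial.) The length of this interval decreases in $b$. Since $\tau\le g$, half the oscillation of $\tau\rho_i$ on $\Omega$ is at most
\begin{equation}\label{eq:range}
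\frac g2\Big(\frac1{b_-}+\frac1{b_+}\Big)R_j+\frac g2\Big(\frac1{b_-}-\frac1{b_+}\Big)A_i=\frac{g(g+\delta_\ell)R_j+gR_\ell A_i}{b_-b_+}.
\end{equation}
Let $\vartheta=g\omega_\ell/(b_-b_+)$. From $b_-b_+=g(g+\delta_\ell)+g\omega_\ell\le(g+\delta_\ell)^2$ we get
\[
1-\vartheta=\frac{g(g+\delta_\ell)}{b_-b_+}\ge\frac gG .
\]
So $0\le\vartheta\le1/G$, and Eq.~\ref{eq:range} is at most
\[
(1-\vartheta)R_j+\vartheta NA_i\ \le\ \lambda_i:=R_j\max\Big\{1,\frac{g+A_i/\omega_j}{G}\Big\}.
\]

\smallskip\noindent\emph{Contradiction.}
Every point of $Y_j$ equals $H_j(\mu,\tau)$ for some $\mu\in\Omega$, so L.2 applies to $Y_j$ with these $\lambda_i$. Take $\kappa$ from L.3 for $(\delta_j,R_j)$, and let $v=-\kappa(o_j-\mu_{\star,j})$. Expanding $\|x_i-\mu_{\star,j}\|^2\le1$ around $o_j$ gives
\[
u_i\ge1+\frac\kappa2(A_i^2+m_j^2-1)\ge1-\frac\kappa2\delta_j(2-\delta_j)>0 .
\]
By L.2, there are $i\in C_j$ and $z>0$ with $z^2=A_i^2-R_j^2/2+\kappa^2R_j^4m_j^2$ and $R_ju_i<\lambda_iz$. But L.3 gives $\lambda_iz\le R_ju_i$. Hence all radii vanish.
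\end{proof}

\head{Proof of L.5 (One-step bounds).}
\begin{proof}
Let $z_{t,i}=\tau_{t+1}\rho_i(\mu_t)\in[0,2\tau_{t+1}/g]$. This range gives the bound on $D_1$. Fix $t\ge1$ and write $D=D_t$.

\smallskip\noindent(i) \emph{Centroids.}
Interpolate linearly from $z_{t-1}$ to $z_t$ in unit time, and let $p_i\propto e^{-z_i}$ be normalized within each cluster. The weighted means trace a smooth path $\mu$ in $U$ from $\mu_t$ to $\mu_{t+1}$. Since $\sum_{i\in C_j}p_i(x_i-\mu_j)=0$, we may center the logit increments at their midrange and write
\[
\dot\mu_j=\sum_{i\in C_j}p_if_i(x_i-\mu_j),\qquad|f_i|\le D .
\]
Let $m_j=\|\mu_j-\mu_{\star,j}\|$. The Cauchy--Schwarz inequality and Eq.~\ref{eq:chord} give, respectively,
\begin{equation}\label{eq:vel}
\|\dot\mu_j\|\le D\sqrt{1-m_j^2},\qquad|\langle v,\dot\mu_j\rangle|\le D\big(1-\langle v,\mu_j-\mu_{\star,j}\rangle^2\big)\quad\text{for }\|v\|=1 .
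\end{equation}
In particular $d_{t+1}\le D$. The bound $d_{t+1}\le2$ follows from L.1.

\smallskip\noindent(ii) \emph{Silhouettes.}
Fix $i\in C_j$. The functions $a_i,b_i$ are Lipschitz along the path; consider a time at which both are differentiable. Choose a unit vector $v$ with $\mu_j-x_i=a_iv$, and put $y=\langle v,\mu_j-\mu_{\star,j}\rangle$. Then $a_i\le1+y$ and $|\dot a_i|\le D(1-y^2)$; if $a_i=0$, the latter holds because $\dot a_i=0$. Let $\ell$ be a nearest competing centroid, $b=g+1-m_\ell$ and $\sigma=\sqrt{1-m_\ell^2}$. Eqs.~\ref{eq:far} and~\ref{eq:vel} give $b_i\ge b$ and $|\dot b_i|\le D\sigma$. Using $g/b\le e^{-(1-m_\ell)/b}$, we obtain
\[
g|\dot\rho_i|\le D\,\frac gb\Big(1-y^2+(1+y)\frac\sigma b\Big)\le D\,\frac gb\Big(1+\frac\sigma{2b}\Big)^2\le D\,e^{(\sigma+m_\ell-1)/b}\le D\,e^{(\sqrt2-1)/g}.
\]
By convexity, $e^{(\sqrt2-1)x}\le1+x/2$ on $[0,1/3]$. Integrating along the path,
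\begin{equation}\label{eq:drho}
|\rho_i(\mu_{t+1})-\rho_i(\mu_t)|\le\frac Dg\Big(1+\frac1{2g}\Big).
\end{equation}

\smallskip\noindent(iii) \emph{Headroom.}
Now let $a_i,b_i,\rho_i$ refer to $\mu_t$, and $a_i^+,b_i^+,\rho_i^+$ to $\mu_{t+1}$. Let $p$ and $p^+$ be the normalized weights on $C_j$ that produce $\mu_{t,j}$ and $\mu_{t+1,j}$. The ratios $p_i/p_i^+$ lie within a factor $e^{2D}$ of each other. So there is a constant $\gamma$ with $|1-\gamma p_i/p_i^+|\le\tanh D$ for all $i\in C_j$. With $B=\max_{i\in C_j}b_i$,
\[
\|\mu_{t+1,j}-\mu_{t,j}\|=\Big\|\sum_i(p_i^+-\gamma p_i)(x_i-\mu_{t,j})\Big\|\le B\tanh D\sum_ip_i^+\rho_i\le B\,\bar\rho_j\tanh D .
\]
The last step is Chebyshev's sum inequality, since $p_i^+$ is a decreasing function of $\rho_i$. By L.1, $B\le b_i^++2+d_{t+1}$. Hence
\[
|\rho_i^+-\rho_i|\le\frac{|a_i^+-a_i|}{b_i^+}+\rho_i\frac{|b_i^+-b_i|}{b_i^+}\le\Big(1+\frac{2+d_{t+1}}g\Big)\bar\rho_j\tanh D+\frac{d_{t+1}}g\rho_i .
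\]
Averaging within and then across clusters gives the stated bound on $|h_{t+1}/h_t-1|$.

\smallskip\noindent(iv) \emph{Logits.}
The interval $[\tau_{\min},\tau_{\max}]$ is fixed by L.1, and clipping can only shorten a temperature step. So (iii) gives
\begin{equation}\label{eq:dtau}
|\log\tau_{t+2}-\log\tau_{t+1}|\le\eta\,|h_{t+1}/h_t-1|\le\eta(1+4/g)D .
\end{equation}
Write
\[
z_{t+1}-z_t=\tau_{t+2}\big(\rho(\mu_{t+1})-\rho(\mu_t)\big)+(\tau_{t+2}-\tau_{t+1})\rho(\mu_t).
\]
Half the oscillation of the first term is bounded through Eq.~\ref{eq:drho}. For the second term it is at most $|\tau_{t+2}-\tau_{t+1}|/g$. By Eq.~\ref{eq:dtau}, this is at most $\max\{\tau_{t+1},\tau_{t+2}\}\,\eta(1+4/g)D/g$. Adding the two bounds proves the recursion for $D_{t+1}$.
\end{proof}

\head{Proof of L.6 (Temperature dissipation).}
\begin{proof}
(i) Let $x=h_t/h_{t-1}$. If the floor does not bind, then $\log\tau_{t+1}\le\log\tau_t-\eta\min\{1,x-1\}$. Add the identity $\eta\log h_t=\eta\log h_{t-1}+\eta\log x$.

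\smallskip\noindent(ii) The normalized weights that produce $\mu_{s,j}$ are at most $e^{2\tau_s/g}/n_j$. Hence
\[
\|\mu_{s,j}-\mu_{t,j}\|\le e^{2\tau_s/g}B\,\bar\rho_j(\mu_t),\qquad B=\max_{i\in C_j}b_i(\mu_t).
\]
For $i\in C_j$, L.1 gives $b_i(\mu_t)\le\frac53b_i(\mu_s)$ and $B\le\frac73b_i(\mu_s)$. By the triangle inequality,
\[
\rho_i(\mu_s)\le\tfrac53\rho_i(\mu_t)+\tfrac73e^{2\tau_s/g}\bar\rho_j(\mu_t).
\]
Averaging proves the claim.
\end{proof}

\head{Proof of L.7 (No flat interval).}
\begin{proof}
We use two published results.
\begin{itemize}
\item[(a)] A function on an interval that is definable in $(\R,+,\cdot,<,\exp)$ is real analytic outside a finite set~\cite{vdDM}.
\item[(b)] Let $y_1,\dots,y_N$, $N\ge1$, be real analytic functions on an interval that are $\mathbb Q$-linearly independent modulo constants. Then $\R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N+1$ over $\R$~\cite[Theorem~3]{ax}.
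\end{itemize}
Suppose that $\log\tau+\eta\log h(\mu^\tau)$ is constant on an interval. By L.4, the fixed-point equation defines the function $\tau\mapsto\mu^\tau$. By (a), we may shrink the interval so that $\mu^\tau$ and all $a_i,b_i,\rho_i,h$, evaluated at $\mu^\tau$, are analytic in $\tau$.

Put $z_i=-\tau\rho_i$ and $F=\R(e^{z_1},\dots,e^{z_n})$. The fixed-point equation shows that the coordinates of $\mu^\tau$ belong to $F$. Hence $a_i,b_i,\rho_i$ and $h$ are algebraic over $F$, and each $z_i$ is algebraic over $F(\tau)$. Let $N_0\le N_1\le N_2$ be the dimensions over $\mathbb Q$, modulo constants, of the spans of
\[
\{z_i\},\qquad\{z_i\}\cup\{\log h\},\qquad\{z_i\}\cup\{\log h,\log\tau\}.
\]
Then $N_2\ge1$, and $F$ has transcendence degree at most $N_0$. If $N_2=N_1$, then $\tau$ is algebraic over $F(h)$ and hence over $F$. If $N_1=N_0$, then $\log h$ is algebraic over $F(\tau)$. In every case, $F(\tau,\log h)$ therefore has transcendence degree at most
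\[
N_0+(N_2-N_1)+(N_1-N_0)=N_2 .
\]
By our supposition this field contains $\log\tau$. So all the functions $z_i,\log h,\log\tau$ and their exponentials are algebraic over it. This contradicts (b), applied to a basis of the third span.
\end{proof}

\head{Proof of Theorem 1 (Linear convergence without headroom).}
\begin{proof}
(i) By L.5, $D_t$ decays geometrically. So do $d_{t+1}$ and, by Eq.~\ref{eq:dtau}, the increments of $\log\tau_t$. Both sequences therefore converge geometrically, and by continuity the limit of $\mu_t$ is fixed by $H(\cdot,\tau_\infty)$. Since $q(\tau_\infty)<1$ forces $\tau_\infty<g$, this limit is $\mu^{\tau_\infty}$. If $\tau_t\le\bar\tau$ for all $t$, then $D_1\le2\bar\tau/g\le2q(\bar\tau)$. Hence $d_{t+1}\le D_t\le2q(\bar\tau)^t$ for $t\ge1$, while $d_1\le2$ by L.1.

\smallskip\noindent(ii) Let $\bar\tau=19^\eta g/3$. Then $\bar\tau<g$, and $q(\bar\tau)<0.99$ by Eq.~\ref{eq:099}. We have $\tau_1=\tau_0$ and $\tau_2\le e^\eta\tau_0\le\bar\tau$. So $D_1\le(1+e^{1/5})/3<3/4$.

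Suppose that $t\ge2$ and $\tau_s\le\bar\tau$ for all $s\le t$. For $1\le s\le t-1$, L.5 gives $D_s\le3/4$, and hence
\[
h_{s+1}/h_s\le1+\tfrac53\tanh\tfrac34+\tfrac12<e .
\]
By L.6(i), $V_s\le V_{s-1}$ at each step $s\in[2,t]$ where the floor does not bind. If it binds at none of these steps, then L.6(ii) gives
\[
\tau_{t+1}\le\tau_2(h_1/h_t)^\eta\le\tau_0\big(e\Lambda(g/3)\big)^\eta\le\bar\tau .
\]
Otherwise let $s\in[2,t]$ be the last step at which it binds. Then
\begin{equation}\label{eq:floor}
\tau_{t+1}\le\tau_{\min}(h_s/h_t)^\eta\le19^\eta\tau_{\min},
\end{equation}
which is again at most $\bar\tau$. This completes the induction.
\end{proof}

\head{Proof of Theorem 2 (Convergence up to the critical temperature).}
\begin{proof}
(i) \emph{Invariance.} This follows from L.1 by induction.

\smallskip\noindent(ii) \emph{Convergence.}
First let $\eta>0$. By A.2(i), there is $x_0<e$ with $h_t/h_{t-1}\le x_0$ for all large $t$. Also $\Lambda(\tau_t)\le19$ for all large $t$.

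If the floor binds infinitely often, then L.6 gives Eq.~\ref{eq:floor} for all large $t$, where $s\le t$ is the last binding step. By A.2(ii), $q(\limsup_t\tau_t)<1$, and Theorem~1(i) finishes the proof.

Otherwise the bounded sequence $V_t$ is eventually nonincreasing, so it has a limit $V_\infty$. By L.6(i), $\phi(h_t/h_{t-1})\to0$. On $(0,x_0]$, the function $\phi$ is bounded away from zero outside each neighborhood of $1$. Hence $h_t/h_{t-1}\to1$, and so $\tau_{t+1}-\tau_t\to0$. This last conclusion is trivially true when $\eta=0$, and we include that case from here on.

The limit points of $(\tau_t)$ form an interval $I\subset[\tau_{\min},g]$. For $\tau\in I$, let
\[
\Omega_\tau=\{\mu:(\mu,\tau)\text{ is a limit point of }(\mu_t,\tau_t)\}.
\]
This set is nonempty and compact. Suppose that $(\mu_t,\tau_t)\to(\mu,\tau)$ along a subsequence. Along a further subsequence, $(\mu_{t-1},\tau_{t-1})\to(\mu',\tau)$ for some $\mu'$, and then $\mu=H(\mu',\tau)$. Thus $\Omega_\tau\subset H(\Omega_\tau,\tau)$, and L.4 gives $\Omega_\tau=\{\mu^\tau\}$.

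If $\eta=0$, then $I$ is a single point. If $\eta>0$, passing to the limit in $V_t$ gives $\log\tau+\eta\log h(\mu^\tau)=V_\infty$ on $I$, so $I$ is a single point by L.7. In both cases $(\mu_t,\tau_t)$ has only one limit point and therefore converges. The convergence of $S_t$ follows by continuity.

\smallskip\noindent(iii) \emph{Rate.}
Put $m_j=\|\mu^\tau_j-\mu_{\star,j}\|$, $\delta_j=1-m_j$ and $\omega_j=\delta_j+\delta_j^2/g$. If $\delta_j=0$, then strict convexity of the ball forces all points of $C_j$ to equal $\mu_j^\tau$, so $\mu_{t,j}=\mu^\tau_j$ for $t\ge1$. Thus for $t\ge1$ there is a least $N_t\ge0$ with $\|\mu_{t,j}-\mu_j^\tau\|\le N_t\omega_j$ for all $j$. By (ii), $N_t\to0$.

Let $a_i,b_i,\rho_i$ and the normalized weights $p_i$ refer to $\mu^\tau$. Fix $j$ with $\delta_j>0$, and $i\in C_j$. For large $t$, a nearest competing centroid $\ell$ at $\mu_t$ is also one at $\mu^\tau$. Eq.~\ref{eq:far} gives $b_i\ge g+\delta_\ell$. Therefore
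\[
g|\rho_i(\mu_t)-\rho_i|\le N_t\,\frac{g\omega_j+\delta_\ell a_i}{g+\delta_\ell}+O(N_t^2)\le N_t\,\omega_j\max\Big\{1,\frac{g+a_i/\omega_j}{G}\Big\}+O(N_t^2).
\]
Expanding the softmax to first order,
\[
\mu_{t+1,j}-\mu_j^\tau=-\tau\sum_{i\in C_j}p_i\big(\rho_i(\mu_t)-\rho_i\big)(x_i-\mu_j^\tau)+O(N_t^2).
\]
We have $\sum_ip_ia_i^2\le1-m_j^2$. So L.3 with $R=0$ gives $\sum_ip_ia_i\max\{1,(g+a_i/\omega_j)/G\}\le1$. Hence $N_{t+1}\le(\tau/g)N_t+O(N_t^2)$, which proves the claim.
\end{proof}

\head{Proof of Theorem 3 (Cycles above the critical temperature).}
\begin{proof}
Repeating every data point the same number of times changes neither $H$ nor $S$. We do this at the end of each construction, so that all clusters have at least three points and $\tau_{\max}\ge\tau$.

\smallskip\noindent(i) \emph{Step 1: the data.}
Let $L=\tau+2>g+2$, and set
\[
o_1=(0,0),\quad e_1=(1,0),\quad f_1=L+\tfrac34;\qquad o_2=(L+\tfrac12,L),\quad e_2=(-1,0),\quad f_2=L+\tfrac14 .
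\]
For $j=1,2$ we place three clusters on the line $o_j+\R e_j$ and describe them by their coordinates on that line. The parameters $\alpha_j,\beta_j$ are close to $\tau$, and $M$ is a large integer.
\begin{center}
\begin{tabular}{llll}
\hline
Cluster & Points & Ball center & Centroid\\
\hline
anchor & $-1-\alpha_j$ & $-2-\alpha_j$ & $-1-\alpha_j$\\
oscillator & $-1$ and $1$ & $0$ & $u_j$\\
relay & $1+\beta_j$ ($M$ times) and $f_j$ (once) & $2+\beta_j$ & $1+y_j$\\
\hline
\end{tabular}
\end{center}
At $\alpha_j=\beta_j=\tau$ the six ball centers are at least $L$ apart. So A.1 holds for all nearby parameters.

Near $u_j=0$, $y_j=\tau$, the nearest competing centroids are as follows. For the points $-1$ and $1$, they are the anchor and the relay of the same line. For $1+\beta_j$, it is the oscillator of the same line. For $f_j$, it is the oscillator of the \emph{other} line, since $\sqrt{L^2+1/16}<L+1/4$. The distances in this last case are
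\[
B_1=\sqrt{L^2+(\tfrac14+u_2)^2},\qquad B_2=\sqrt{L^2+(\tfrac14-u_1)^2}.
\]
With $\xi=1/M$, and provided $y_j\ge\beta_j$, the map $H(\cdot,\tau)$ therefore reads
\begin{equation}\label{eq:map}
\begin{aligned}
u_j^+&=\tanh\Big(\frac\tau2\Big[\frac{1+u_j}{\alpha_j}-\frac{1-u_j}{y_j}\Big]\Big),\\
y_j^+&=\beta_j+(f_j-1-\beta_j)\frac{\xi W_j}{1+\xi W_j},\qquad
W_j=\exp\Big(\tau\Big[\frac{y_j-\beta_j}{1+\beta_j-u_j}-\frac{f_j-1-y_j}{B_j}\Big]\Big).
\end{aligned}
\end{equation}
These formulas are analytic in all variables and parameters near $u=0$, $y=\alpha=\beta=(\tau,\tau)$, $\xi=0$. For $\xi>0$ they always give $y_j^+>\beta_j$. So for $\xi=1/M$, any periodic orbit of Eq.~\ref{eq:map} near these values is a periodic orbit of $H(\cdot,\tau)$ in $U$.

\smallskip\noindent\emph{Step 2: a resonant fixed point.}
By the implicit function theorem, we can choose $\beta=\beta(\alpha,\xi)$ analytically, with $\beta(\alpha,0)=\alpha$, so that $(u,y)=(0,\alpha)$ is fixed. Set $\alpha_j=\tau/(1+\xi\gamma_j)$, where $\gamma$ ranges over a bounded subset of $\R^2$. The Jacobian at the fixed point has the form
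\[
\begin{pmatrix}I+\xi\diag\gamma&A\\ \xi Q&\xi Q'\end{pmatrix},
\]
with $A,Q,Q'$ analytic in $(\gamma,\xi)$. At $\xi=0$ we have $A=I/(2\tau)$, and $Q$ does not depend on $\gamma$. Its diagonal vanishes because $y_j=\beta_j$ there. The formulas for $B_1,B_2$ give $Q_{12}>0>Q_{21}$. Let $\Gamma=\sqrt{-Q_{12}Q_{21}}/(2\tau)$, evaluated at $\xi=0$.

Two eigenvalues of the Jacobian tend to $0$ with $\xi$. Taking a Schur complement, $\zeta=1+\xi\nu$ is an eigenvalue whenever
\[
\det\big(\diag\gamma-\nu I+A(\zeta I-\xi Q')^{-1}Q\big)=0 .
\]
At $\xi=0$ this equation is $(\nu-\gamma_1)(\nu-\gamma_2)+\Gamma^2=0$. Near $\gamma=(3\Gamma/5,-3\Gamma/5)$ it has the simple root
\[
\nu=\frac{\gamma_1+\gamma_2}{2}+\mathrm i\sqrt{\Gamma^2-\frac{(\gamma_1-\gamma_2)^2}{4}},
\]
and $\gamma\mapsto\nu$ is a local diffeomorphism from $\R^2$ to $\mathbb C$ there. Hence, for all small $\xi$, the continued root maps a neighborhood of that parameter diffeomorphically onto a disc $\mathcal D$ around $4\mathrm i\Gamma/5$, with $\mathcal D$ independent of $\xi$.

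Since $|1+4\mathrm i\xi\Gamma/5|=1+O(\xi^2)$, the disc $1+\xi\mathcal D$ contains an arc of the unit circle when $\xi=1/M$ is small. Fix such an $M$. Then there is $\gamma^0$ such that $\zeta(\gamma^0)$ is a nonreal root of unity, of order $P$ say, and $\gamma\mapsto\zeta(\gamma)$ is a local diffeomorphism at $\gamma^0$.

\smallskip\noindent\emph{Step 3: a periodic orbit.}
Let $F_\gamma$ be the map in Eq.~\ref{eq:map}. Choose affine coordinates in $\mathbb C\times\R^2$, centered at the fixed point and smooth in $\gamma$, in which its derivative is $\zeta(\gamma)\oplus T(\gamma)$. The spectral radius of $T(\gamma)$ is less than $1$. For real $s\ne0$ and $w\in\R^2$, put
\[
\Phi(s,w,\gamma)=s^{-1}\big(F_\gamma^P(s,sw)-(s,sw)\big).
\]
This extends smoothly to $s=0$, with value $\big(\zeta(\gamma)^P-1,\,(T(\gamma)^P-I)w\big)$. At $(0,0,\gamma^0)$ it vanishes, and its derivative in $(w,\gamma)$ is invertible. So for every small $s\ne0$ there is a nearby $(w,\gamma)$ with $F_\gamma^P(s,sw)=(s,sw)$. This point is not fixed, because one step changes its first coordinate by $s(\zeta-1)+O(s^2)$. We obtain a six-cluster dataset on which $H(\cdot,\tau)$ has a nonconstant orbit of period $P$.

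\smallskip\noindent\emph{Step 4: constant temperature.}
Take $P$ translates of this dataset, so far apart that A.1 still holds and nearest competing centroids always belong to the same translate. Start the $p$-th translate at the $p$-th point of the orbit. A step at temperature $\tau$ permutes the $P$ states cyclically, so it leaves $S$ unchanged. By induction on Eq.~\ref{eq:iter}, $\tilde r_t=0$ and $\tau_t=\tau$ for all $t$, and the floor never binds. The centroids are periodic and nonconstant.

\smallskip\noindent(ii) Take the clusters $\{-g-1\}$, $\{-1,1\}$ and $\{g+1\}$, with ball centers $-g-2$, $0$ and $g+2$. Let $\eta=0$, and start the outer centroids at their data points. The middle centroid then obeys $u_{t+1}=\tanh(\tau u_t/g)$. For $u_0\in(0,1]$ and $\tau\le g$, it decreases to $0$ with $u_{t+1}/u_t\to\tau/g$.
\end{proof}

\end{document}
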